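\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Log}{Log}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}

\begin{document}

\title{The largest eigenvalues of bi-unitarily invariant\\ random matrices and their truncations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the subsequential limits of the outermost eigenvalues of a complex bi-unitarily invariant random matrix with arbitrary prescribed singular values, and of its square truncations of growing size. If the largest singular value keeps a positive share of the Hilbert--Schmidt norm, the limit is described by the zeros of an infinite Gaussian determinant. If this share tends to zero, the limit is a determinantal process built from a Laguerre--P\'olya function. In the second case we give a necessary and sufficient condition for Ginibre edge statistics, and we prove a Gumbel law for the spectral radius outside the nearly unitary regime. For independent singular values with power tails, the behavior changes at the second and at the fourth moment. Below the second moment the limit is stable under both truncation and summation.
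\end{abstract}

\section{Introduction}

This paper concerns the eigenvalues of largest modulus of a random matrix whose law is invariant under left and right multiplication by unitary matrices, and the effect of truncation on them. In the limit of large size, such a matrix is modelled by an $R$-diagonal variable, its truncation by a free compression, and its eigenvalue distribution by the Brown measure \cite{HL}. Extending work of Campbell, O'Rourke and Renfrew \cite{COR} to unbounded variables, Kargin \cite{Kargin} proved that the rescaled Brown measures of free compressions converge to the circular law when the variance is finite. He also showed that the Brown measures which compression preserves up to dilation are the stable measures of K\"osters and Tikhomirov \cite{KT}. They form a family $\mu_\beta$, $\beta\ge0$, with heavy tails for $\beta>0$. A Brown measure does not register a vanishing fraction of the spectrum, so these results leave the largest eigenvalues undetermined.

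The question is also of interest for bounded singular values. The single ring theorem \cite{GKZ,RV} gives the global eigenvalue distribution, the spectral radius converges \cite{GZ,BG}, and a local law holds in the bulk \cite{BES}. To our knowledge, the correlations at the edge and the fluctuations of the spectral radius have been found only for special invariant ensembles. These include Ginibre matrices \cite{Rider}, truncations and finite rank perturbations of Haar unitaries \cite{ZS,FS,FI,MM}, and spherical and product ensembles \cite{JQ}. For models with independent entries, see \cite{CES,CEX,CGX}. Here we treat arbitrary singular values.

Let $\sigma_1\ge\dots\ge\sigma_N\ge0$ be numbers depending on $N$, with $\sigma_1>0$, and let
\[
X=U\diag(\sigma_1,\dots,\sigma_N)V,
\]
where $U$ and $V$ are independent Haar unitary matrices. Let $Y$ be the upper left $n\times n$ block of $X$. Throughout, $n=n_N\le N$ tends to infinity; the choice $n=N$ is allowed. Put
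\[
\alpha_i=\frac{\sigma_i^2}{\sum_j\sigma_j^2},\qquad
R^2=\frac1n\,\E\Tr Y^*Y=\frac{n}{N^2}\sum_j\sigma_j^2,
\]
and let $z_1,\dots,z_n$ be the eigenvalues of $Y/R$. We begin with the result that covers heavy tails.

\begin{theo}\label{theo_heavy}
Suppose that $\alpha_i\to a_i$ for every $i$. Put $\kappa=1-\sum_ia_i$, $D=\diag(\sqrt{a_1},\sqrt{a_2},\dots)$ and $\D_\kappa=\{u\in\C:\kappa|u|^2<1\}$. Let $G_1,G_2,\dots$ be infinite matrices whose entries are independent standard complex Gaussians.
\begin{enumerate}[label=(\Alph*)]
\item The determinant
\[
F(u)=\det\Big(I-D\sum_{k\ge1}\kappa^{(k-1)/2}u^kG_k\Big),
\]
defined as the mean square limit of its leading minors, is a random analytic function on $\D_\kappa$. The points $1/z_j$ that lie in $\D_\kappa$ converge in distribution to the zeros of $F$.
\item Let $W_k$ be the leading $k\times k$ block of $\kappa I+G_1^*D^2G_1$. With the conventions $\det W_0=1$ and $0/0=0$,
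\[
\max_j|z_j|^2\ \longrightarrow\ \sup_{k\ge1}\frac{\det W_k}{\det W_{k-1}}\qquad\text{in distribution.}
\]
\end{enumerate}
\end{theo}

For $\kappa=0$ we have the entire function $F(u)=\det(I-uDG_1)$. The limits do not depend on the size of the truncation. Since $W_1$ is unbounded when $a_1>0$, part (B) shows that $\max_j|z_j|\to1$ in probability if and only if $\alpha_1\to0$.

When $\alpha_1\to0$, we magnify a neighborhood of the point $1$. The appropriate scale is
\begin{equation}\label{eq_eps}
\eps=\max\Big\{\frac1n,\ \Big(\sum_{i=1}^N\alpha_i^2+\frac1n-\frac2N\Big)^{1/2}\Big\},
\end{equation}
which then tends to zero. Define $2N$ numbers and a polynomial by
\begin{equation}\label{eq_c}
c_i=\frac1\eps\Big(\alpha_i-\frac1N\Big),\quad
c_{N+i}=\frac1\eps\Big(\frac{\mathbf 1_{i\le n}}{n}-\frac1N\Big)\quad(1\le i\le N),\qquad
\Psi_N(u)=\prod_{i=1}^{2N}(1+c_iu).
\end{equation}
As recalled in Section \ref{section_preliminaries}, the polynomials $\Psi_N$ form a normal family, and each limit is a Laguerre--P\'olya function
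\begin{equation}\label{eq_Psi}
\Psi(u)=e^{-\gamma u^2/2}\prod_i(1+b_iu)e^{-b_iu},\qquad \gamma\ge0,\quad b_i\in\R,\quad\gamma+\sum_ib_i^2\le1.
\end{equation}
Let $Z$ be a standard real Gaussian and let $\omega_1,\omega_2,\dots$ be exponential variables of mean one, all independent. We associate with $\Psi_N$ and $\Psi$ the variables
\[
\eta_N=\sum_{i=1}^{2N}c_i\omega_i,\qquad \eta=\sqrt\gamma\,Z+\sum_ib_i(\omega_i-1).
\]
Let $\nu$ be the law of $\eta$, and let $x_*\ge-\infty$ be the infimum of its support.

\begin{theo}\label{theo_edge}
Suppose that $\alpha_1\to0$, that $n\eps\to L\in[1,\infty]$, and that $\Psi_N\to\Psi$ locally uniformly. Let $\Omega=\C$ if $L<\infty$, and $\Omega=\{\Re w>x_*\}$ if $L=\infty$. Then the points $w_j=(2/\eps)\Log z_j$, $z_j\neq0$, converge in distribution on $\Omega$ to the determinantal process with kernel
\begin{equation}\label{eq_kernel}
\mathcal K(w,w')=\frac1{4\pi}\int_0^L\Psi(u)\,e^{-u(w+\overline{w'})/2}\,du
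\end{equation}
with respect to the measure $\nu(dx)\,dy$, where $w=x+iy$. All correlation measures converge vaguely as well.
\end{theo}

Every sequence of singular values and truncation sizes has a subsequence that satisfies either the hypotheses of Theorem \ref{theo_heavy} with $a_1>0$ or those of Theorem \ref{theo_edge}. In this sense the two theorems list all limits at the outer edge. The edge process of the Ginibre ensemble is the case $\Psi(u)=e^{-u^2/2}$, $L=\infty$. Its domain of attraction is given by a condition of Lindeberg type.

\begin{coro}\label{coro_Ginibre}
Suppose that $\alpha_1\to0$. The points $w_j$ converge to the Ginibre edge process if and only if $n\eps\to\infty$ and $\alpha_1/\eps\to0$.
\end{coro}

The condition $n\eps\to\infty$ excludes nearly unitary matrices. For $n=N$ it says that the Hilbert--Schmidt norm of $X^*X/R^2-I$ tends to infinity. The Gumbel law for the spectral radius does not need the Lindeberg condition.

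\begin{theo}\label{theo_Gumbel}
Suppose that $\alpha_1\to0$ and $n\eps\to\infty$. Define $x_N>0$ and $\lambda_N\in(0,1/\max_ic_i)$ by
\[
\P(\eta_N>x_N)=\eps x_N,\qquad \sum_i\frac{c_i}{1-\lambda_Nc_i}=x_N.
\]
Then the points
\[
\Big(\lambda_N\big(\eps^{-1}\log|z_j|^2-x_N\big),\ \arg z_j\Big)
\]
converge in distribution on $(-\infty,\infty]\times(\R/2\pi\mathbb Z)$ to the Poisson process with intensity $e^{-t}\,dt\,d\vartheta/2\pi$. In particular, the largest first coordinate has the limiting distribution function $\exp(-e^{-t})$.

If in addition $(\alpha_1+1/n)\log^{3/2}(1/\eps)=o(\eps)$, then for every real $t$,
\begin{equation}\label{eq_Rider}
\P\Big(\max_j|z_j|\le1+\frac\eps2\Big(\sqrt\Lambda+\frac t{\sqrt\Lambda}\Big)\Big)\to\exp(-e^{-t}),
\qquad\Lambda=\log\frac{\eps^{-2}}{2\pi}-2\log\log\eps^{-2}.
\end{equation}
\end{theo}

Formula \eqref{eq_Rider} is Rider's formula for Ginibre matrices \cite{Rider}, with the dimension replaced by $\eps^{-2}$. Consider the usual single ring setting, where $n=N$ and the singular values are uniformly bounded, with an empirical distribution that converges to a law other than a point mass. There $\alpha_1=O(1/N)$ and $\eps$ is of order $N^{-1/2}$. Hence Ginibre edge statistics and \eqref{eq_Rider} both hold, with no regularity assumption on the limiting law.

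We now return to the setting of \cite{Kargin}. For $\beta>0$, the singular value law that corresponds to $\mu_\beta$ has a freely stable symmetrization of index $2/(1+\beta)$. After a dilation it therefore satisfies
\begin{equation}\label{eq_tail}
\P(\sigma^2>t)\sim t^{-1/(1+\beta)},\qquad t\to\infty;
\end{equation}
see \cite{KT,BP}. This condition makes sense for every $\beta>-1$. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a Poisson process of unit rate on $(0,\infty)$, independent of $G_1$.

\begin{coro}\label{coro_iid}
Let the singular values be an ordered sample of $N$ independent copies of a non-constant variable $\sigma\ge0$, independent of $U$ and $V$. Let $R$ and $\eps$ be computed from the sample.
\begin{enumerate}[label=(\Alph*)]
\item If \eqref{eq_tail} holds with $\beta>0$, the reciprocals of the nonzero eigenvalues of $n^{-1/2}N^{(1-\beta)/2}Y$ converge in distribution to the zeros of
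\[
F_\beta(u)=\det\Big(I-u\diag\big(\Gamma_i^{-(1+\beta)/2}\big)G_1\Big).
\]
The limit is the same if $X$ is replaced by $s^{-(1+\beta)/2}(X_1+\dots+X_s)$, where the $X_q$ are independent copies of $X$ and $s=s_N$ is any sequence of positive integers.
\item Suppose that \eqref{eq_tail} holds with $-1/2<\beta<0$ and that $(\E\sigma^2)^2N^{-2\beta}/n\to\varrho\in[0,\infty]$. If $\varrho<\infty$, the points $w_j$ converge to the mixture of the processes \eqref{eq_kernel} with $L=\infty$ and
\[
b_i=\frac{\Gamma_i^{-(1+\beta)}}{\sqrt{Q+\varrho}},\qquad\gamma=\frac{\varrho}{Q+\varrho},\qquad Q=\sum_i\Gamma_i^{-2(1+\beta)}.
\]
If $\varrho=\infty$, they converge to the Ginibre edge process.
\item If $\E\sigma^4<\infty$, the points $w_j$ converge to the Ginibre edge process.
\end{enumerate}
\end{coro}

Part (A) carries the stability of $\mu_\beta$ under sums and compressions over to individual eigenvalues, with the same exponent $(1+\beta)/2$. Part (B) is a phase that the dichotomy for Brown measures does not detect. The variance is finite, but the edge depends on the largest singular values unless the matrix is truncated to a size much smaller than $N^{2|\beta|}$.

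The proofs use the leading principal minors $M_k$ of $Y^*Y/R^2$. Proposition \ref{propo_exact} expresses all correlation measures of the eigenvalues through these minors. It is a rearrangement of the eigenvalue density studied by Kieburg and K\"osters \cite{KK}, and it is closely related to formulas of Kostlan \cite{Kostlan} and of Dedieu and Shub \cite{DS}. For the mean density and the use of Schur functions, see \cite{FK,WF}. The parameters in \eqref{eq_Psi} and the behavior of minors of fixed order come from the work of Olshanski and Vershik \cite{OV}. The function $F$ is identified by an argument of Krishnapur \cite{Krishnapur}, which was applied to a rank one perturbation in \cite{FI}.

The main new step is a law of large numbers for minors of order $1/\eps$, valid for all singular values: $M_k\to\Psi(u)$ in every $L^p$ when $k\eps\to u\in(0,L)$. We obtain it from a quadratic identity for rectangular Schur functions \cite{Kirillov}. This identity converts the convexity of $\log\E M_k^p$ in $p$ into concavity in $k$, and the concavity in $k$ then controls the next moment.

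Section \ref{section_preliminaries} collects the background and the exact formulas. Section \ref{section_results} contains the proofs and some examples. Proposition \ref{propo_exact} is proved in the Appendix.

\section{Preliminaries and Notation}\label{section_preliminaries}

We write $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letter $K$ denotes constants that do not depend on $N$. Estimates are asserted for all sufficiently large $N$.

\subsubsection*{Point processes}

Convergence of point processes is convergence in distribution for the vague topology. The $m$-th \emph{correlation measure} $\rho_m$ of a process with points $w_j$ is defined by
\[
\int\phi\,d\rho_m=\E\sum\phi(w_{j_1},\dots,w_{j_m}),
\]
where the sum runs over distinct indices. A process is \emph{determinantal} with kernel $\mathcal K$ if $\rho_m$ has density $\det[\mathcal K(w_j,w_l)]_{j,l\le m}$ with respect to the $m$-th power of the reference measure.

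We use the method of moments in the following form. Suppose that the correlation measures of a sequence of processes converge vaguely to measures $\rho_m$, and that $\rho_m(B^m)\le K_B^m\,m!$ for every compact $B$. Then the sequence converges to the unique process with correlation measures $\rho_m$.

\subsubsection*{Laguerre--P\'olya functions}

Let $C=\diag(c_1,\dots,c_N)$ and $C'=\diag(c_{N+1},\dots,c_{2N})$. From \eqref{eq_eps} and \eqref{eq_c},
\begin{equation}\label{eq_c_bounds}
\Tr C=\Tr C'=0,\qquad\sum_ic_i^2\le1,\qquad c_i\ge-\frac1{N\eps},\qquad|c_i|\le\frac{\max(\alpha_1,1/n)}{\eps},
\end{equation}
and $\sum_ic_i^2=1$ if $n\eps>1$. The inequality $|1+v|^2\le\exp(2\Re v+|v|^2)$ shows that every Hermitian matrix $H$ satisfies
\begin{equation}\label{eq_det_bound}
|\det(I+uH)|\le\exp\big(|u|\,|\Tr H|+|u|^2\|H\|_{\rm HS}^2/2\big).
\end{equation}
Thus $|\Psi_N(u)|\le e^{|u|^2/2}$, and the $\Psi_N$ form a normal family.

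To identify a limit, order the positive and the negative $c_i$ separately by decreasing modulus. Pass to a subsequence along which both lists converge term by term and $\sum c_i^2$ converges. The $i$-th term of either list has modulus at most $i^{-1/2}$, and $\log(1+v)=v-v^2/2+O(|v|^3)$ for small $v$. This gives \eqref{eq_Psi}, where the $b_i$ are the limits of the terms and $\gamma=\lim\sum c_i^2-\sum b_i^2$. Since $\E e^{-it\eta_N}=1/\Psi_N(it)$ and $\E e^{-it\eta}=1/\Psi(it)$, we also have $\eta_N\to\eta$ in distribution.

If $n\eps\to\infty$, then all $b_i\ge0$ and $\gamma+\sum b_i^2=1$. In this case $\eta$ is unbounded above. We have $x_*=-\infty$ if $\gamma>0$ and $x_*=-\sum b_i$ if $\gamma=0$, so that
\begin{equation}\label{eq_slope}
(\log\Psi)'(u)=-\gamma u-\sum_i\frac{ub_i^2}{1+ub_i}\ \downarrow\ x_*\qquad\text{as }u\to\infty.
\end{equation}

\subsubsection*{Minors and pivots}

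For a matrix $W\ge0$, let $M_k(W)$ be its leading principal minor of order $k$, with $M_0=1$. Its \emph{pivots} are $r_k=M_k/M_{k-1}$, where $0/0=0$.

The pivots are continuous at every $W$ with $M_q(W)>0$, where $q=\rank W$. This is clear for $k\le q$. For $k>q$, the pivot $r_k$ is bounded by a diagonal entry of the Schur complement of the leading $q\times q$ block, and this complement vanishes at $W$. If the law of $W$ is invariant under unitary conjugation, then $W$ is almost surely such a point of continuity.

\begin{propo}[Eigenvalues and minors]\label{propo_exact}
Let $T$ be a bounded bi-unitarily invariant $n\times n$ random matrix with eigenvalues $z_1,\dots,z_n$. Let $M_k$ and $r_k$ be the minors and pivots of $T^*T$.
\begin{enumerate}[label=(\Alph*)]
\item The multisets $\{|z_1|^2,\dots,|z_n|^2\}$ and $\{r_1,\dots,r_n\}$ have the same law.
\item $\P(r_k>x)\le x^{-k}\,\E M_k$ for all $x>0$.
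\item Let $\zeta_j=\sqrt{r_j}\,e^{i\vartheta_j}$, where the angles $\vartheta_j$ are uniform and independent of each other and of $T$. For $m\le n$ and every Borel function $\phi\ge0$ on $(\C\setminus\{0\})^m$,
\begin{equation}\label{eq_exact}
\int\phi\,d\rho_m=\sum_{0\le k_1<\dots<k_m<n}
\E\bigg[\phi(\zeta_1,\dots,\zeta_m)\,\Big|\det\big[\zeta_j^{-k_l}\big]_{j,l\le m}\Big|^2\,
\prod_{j=1}^mr_j^{\,j-1}\prod_{l=1}^m\frac{M_{k_l+m+1-l}}{M_m}\bigg].
\end{equation}
The integrand is taken to be zero when $M_m=0$.
\end{enumerate}
\end{propo}

We apply this to $T=Y/R$, and we write $|k|=k_1+\dots+k_m$. Truncation acts on the minors by multiplication. The next lemma plays the part that the $S$-transform formula for compressions plays in \cite{COR,Kargin}.

\begin{lemma}[Minors of a truncation]\label{lemma_truncation}
Put $A=\diag(N\alpha_i)=I+N\eps C$ and $A'=(N/n)\diag(\mathbf 1_{i\le n})=I+N\eps C'$. Let $V'$ be a Haar unitary independent of $V$. Jointly for $k\le n$,
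\[
M_k(Y^*Y/R^2)\overset{d}{=}M_k(V^*AV)\,M_k(V'^*A'V').
\]
\end{lemma}

\begin{proof}
Write $\diag(\sigma_i)V=OS$, where $O$ is unitary and $S$ is upper triangular. Then $V'=UO$ is a Haar unitary independent of $V$, and $Y=V'_nS_n$, where the subscript denotes the leading $n\times n$ block. Since $S_n$ is upper triangular, $M_k(Y^*Y)=M_k(S^*S)\,M_k(V_n'^*V'_n)$. Now $S^*S=V^*\diag(\sigma_i^2)V$, and $V_n'^*V_n'$ is the leading block of $(n/N)V'^*A'V'$. It remains to divide by $R^{2k}$.
\end{proof}

\subsubsection*{Schur functions}

For an $N\times N$ matrix $A\ge0$ and integers $0\le k\le N$, $p\ge0$, put
\[
f(k,p)=f_A(k,p)=\E\big[M_k(V^*AV)^p\big].
\]
For $p\geq 1$, this is positive exactly when $k\le\rank A$. The function $M_k^p$ is the matrix coefficient of a unit highest weight vector in the irreducible representation with rectangular signature $(p^k)$. By Schur's lemma, $f(k,p)=s_{(p^k)}(A)/s_{(p^k)}(I)$, where $s_{(p^k)}$ is the Schur polynomial. The Desnanot--Jacobi identity, applied to the Jacobi--Trudi determinant, gives Kirillov's identity \cite{Kirillov}:
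\[
s_{(p^k)}^2=s_{(p^{k+1})}s_{(p^{k-1})}+s_{((p+1)^k)}s_{((p-1)^k)}.
\]
We have $s_{(p^k)}(I)=\prod_{i\le k,\,j\le p}(N-k+i+j-1)/(i+j-1)$. Hence, at the matrix $I$, the two terms on the right are in the ratio $k(N-k):p(N+p)$. It follows that for $1\le k<N$ and $p\ge1$,
\begin{equation}\label{eq_recursion}
f(k,p+1)f(k,p-1)-f(k,p)^2=\frac{k(N-k)}{p(N+p)}\Big(f(k,p)^2-f(k+1,p)f(k-1,p)\Big).
\end{equation}
For $p=1$ the Schur polynomial is the elementary symmetric polynomial $e_k$. If $A=I+N\eps H$, expanding $e_k(A)$ gives
\begin{equation}\label{eq_mean}
f(k,1)=\sum_{j=0}^k\Big(\prod_{i=0}^{j-1}\frac{N\eps(k-i)}{N-i}\Big)e_j(H).
\end{equation}
The product in parentheses lies between $0$ and $(k\eps)^j$.

\section{Proofs of Main Results}\label{section_results}

\subsection*{Principal minors of invariant matrices}

In the next three lemmas, $A=I+N\eps H\ge0$ is a deterministic $N\times N$ matrix, and $M_k$ and $r_k$ refer to $V^*AV$.

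\begin{lemma}[Log-concavity]\label{lemma_concave}
For every $p\ge1$, the sequence $k\mapsto f(k,p)$ is log-concave. If $|\Tr H|\le1$ and $\|H\|_{\rm HS}\le2$, then
\[
\|M_k\|_p\le e^{K_pk\eps}\quad\text{for all }k\le N,\qquad\E(M_k-1)^2\le Kk\eps\quad\text{if }k\eps\le1,
\]
where $K$ is absolute and $K_p$ depends only on $p$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq_recursion} is nonnegative by the Cauchy--Schwarz inequality. This proves log-concavity. Since $f(0,p)=1$, the sequence $f(k,p)^{1/k}$ is non-increasing.

Let $g$ be a standard complex Gaussian vector and $v=g/|g|$. Then $M_1-1$ has the law of $\eps Nv^*Hv=\eps\,\E[g^*Hg\mid v]$. A Gaussian quadratic form with bounded second moment has bounded moments of every order. Hence $\|M_1\|_p\le1+K_p\eps$, and the first bound follows.

By \eqref{eq_det_bound} and Cauchy's estimate, $|e_j(H)|\le K2^{-j}$. So \eqref{eq_mean} gives $|\E M_k-1|\le Kk\eps$ for $k\eps\le1$. Together with the first bound for $p=2$, this proves the second.
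\end{proof}

\begin{lemma}[Law of large numbers for minors]\label{lemma_LLN}
Suppose that $\Tr H=0$, $\|H\|_{\rm HS}\le1$, $\eps\to0$ and $\liminf N\eps\ge L\in(0,\infty]$. Suppose also that $\det(I+uH)\to\Phi(u)$ locally uniformly. Then $\Phi>0$ on $[0,L)$, and for every integer $p\ge0$,
\[
f(k,p)\to\Phi(u)^p\qquad\text{whenever }k\eps\to u\in(0,L).
\]
\end{lemma}

\begin{proof}
The zeros of $\det(I+uH)$ are real, and the positive ones are at least $N\eps$ because $A\ge0$. Since $\Phi(0)=1$, Hurwitz's theorem gives $\Phi>0$ on $[0,L)$.

The case $p=0$ is trivial. For $p=1$, the product in \eqref{eq_mean} tends to $u^j$, and $e_j(H)$ tends to the $j$-th Taylor coefficient of $\Phi$. By \eqref{eq_det_bound}, $|e_j(H)|\le e^{t^2/2}t^{-j}$ for every $t>0$. Thus the claim follows by dominated convergence. In particular, $\rank A\ge u/\eps$ eventually, for every $u<L$.

Let $h_p$ be the piecewise linear function with $h_p(k\eps)=\log f(k,p)$. It is concave, and it is eventually finite on each compact subset of $(0,L)$. Assume that the claim holds for $p-1$ and $p$. Then $h_{p-1}$ and $h_p$ converge locally uniformly on $(0,L)$, and their slopes are locally bounded. Put
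\[
\Delta_k=2\log f(k,p)-\log f(k+1,p)-\log f(k-1,p)\ge0.
\]
Dividing \eqref{eq_recursion} by $f(k,p)^2$, we obtain
\begin{equation}\label{eq_second_difference}
0\le(h_{p+1}+h_{p-1}-2h_p)(k\eps)\le\log\big(1+k(1-e^{-\Delta_k})\big)\le k\Delta_k.
\end{equation}

Let $J\subset(0,L)$ be a compact interval of positive length. The sum $\sum_{k\eps\in J}\Delta_k$ telescopes to $\eps$ times a difference of two slopes of $h_p$, so it is $O(\eps)$. Therefore $\sum_{k\eps\in J}k\Delta_k=O(1)$. The number of terms is of order $1/\eps$, so one of them is $O(\eps)$. By \eqref{eq_second_difference}, there are points $u_N\in J$ with
\[
h_{p+1}(u_N)-(p+1)\log\Phi(u_N)\to0.
\]

Now fix $u\in(0,L)$ and a small $d>0$. Choose such points in each of $[u-4d,u-3d]$, $[u-2d,u-d]$ and $[u+d,u+2d]$. By concavity, $h_{p+1}(u)$ lies below the secant through the first two points and above the secant through the last two. At $u$, both secants equal $(p+1)\log\Phi(u)+O(d)+o(1)$. Hence $h_{p+1}\to(p+1)\log\Phi$ pointwise, and by concavity locally uniformly. This completes the induction.
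\end{proof}

\begin{lemma}[The first pivots]\label{lemma_first}
Suppose that $\Tr H=0$, $\|H\|_{\rm HS}\le1$, $\eps\to0$ and $N\eps\ge1$. Fix $m$, and construct the first $m$ columns of $V$ by the Gram--Schmidt procedure from independent standard complex Gaussian vectors $g_1,\dots,g_m$. There is an event $\GG$, determined by these vectors, such that $\P(\GG^c)=O(\eps^q)$ for every $q$, and on $\GG$ the following hold.
\begin{enumerate}[label=(\Alph*)]
\item For $j\le m$ we have $r_j=1+o(1)$ and $|\eps^{-1}\log r_j-g_j^*Hg_j|\le\eps^{1/3}$.
\item Given $g_1,\dots,g_m$, the ratios $M_{m+k}/M_m$ are distributed as the leading minors of a Haar conjugate of a matrix $I+(N-m)\eps\widehat H\ge0$ of size $N-m$, where $|\Tr\widehat H|\le1$ and $\|\widehat H\|_{\rm HS}\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell=\eps^{-1/20}$. Let $\GG$ be the event that, for all $j,l\le m$, the variables
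\[
|g_j^*Hg_l|,\qquad|Hg_j|^2,\qquad N^{-1/2}|g_j^*g_l-N\delta_{jl}|
\]
are at most $\ell$. Their moments of every order are bounded, so Markov's inequality gives the estimate for $\P(\GG^c)$.

Let $G=(g_1,\dots,g_m)$, and let $S^*S=G^*G$ be the Cholesky factorization. The first $m$ columns of $V$ form the matrix $GS^{-1}$. On $\GG$ we have $\sqrt N S^{-1}=I+O(\ell\sqrt\eps)$, because $1/N\le\eps$. Split $W=V^*AV$ and $B=V^*HV$ into blocks of sizes $m$ and $N-m$. Then
\[
W_{11}=I+N\eps B_{11}=I+\eps\,G^*HG+O(\eps^{3/2}\ell^2).
\]
The off-diagonal entries are $O(\eps\ell)$, so the pivots of $W_{11}$ differ from its diagonal entries by $O(\eps^2\ell^2)$. This proves (A).

The ratios in (B) are the leading minors of the Schur complement $W_{22}-W_{21}W_{11}^{-1}W_{12}$. Given $G$, the remaining columns of $V$ form a uniformly random orthonormal basis of the orthogonal complement. So the Schur complement is a Haar conjugate of a matrix determined by $G$. Up to this conjugation,
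\[
\frac{N-m}{N}\,\widehat H=B_{22}-N\eps B_{21}W_{11}^{-1}B_{12}.
\]
Since $\|B_{21}\|_{\rm HS}^2\le\|HGS^{-1}\|_{\rm HS}^2=O(\ell/N)$, the last term has trace norm $O(\eps\ell)$. Finally, $\|B_{22}\|_{\rm HS}\le1$ and $\Tr B_{22}=-\Tr B_{11}=O(\ell/N)$.
\end{proof}

From now on, $M_k$ and $r_k$ refer to $Y^*Y/R^2$. They are realized as products of two independent factors, as in Lemma \ref{lemma_truncation}. In particular, $k\mapsto\E M_k^p$ is log-concave.

\subsection*{Proof of Theorem \ref{theo_heavy}}

\noindent\textbf{Step 1: Minors of fixed order.}
Fix $k$. By the Gram--Schmidt construction, the leading $k\times k$ block of $V^*AV$ can be written as
\[
\widetilde S^*\Big(I+\sum_{i\le N}\alpha_i(\xi_i\xi_i^*-I)\Big)\widetilde S,
\]
where the $\xi_i$ are independent standard Gaussian vectors in $\C^k$ and $\widetilde S\to I$ in probability. Since $\alpha_i\le1/i$, we have $(\alpha_i)\to(a_i)$ in $\ell^2$. Hence this block converges in distribution to $\kappa I+\sum a_i\xi_i\xi_i^*$, which has the law of $W_k$. The same argument, with the weights $\mathbf 1_{i\le n}/n$, shows that the leading block of $V'^*A'V'$ tends to $I$.

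Therefore the minors and pivots of order at most $k$ converge jointly in distribution to those of $W_k$. By Lemma \ref{lemma_concave}, all moments of each $M_k$ are bounded, so they converge as well.

\smallskip\noindent\textbf{Step 2: A bound for all orders.}
We claim that for every $x>\kappa$ and every $p$,
\begin{equation}\label{eq_geometric}
\|M_k\|_p\le Kx^k,\qquad0\le k\le n.
\end{equation}
Fix $J$ and put $W_k'=\kappa I+\sum_{i>J}a_i\xi_i\xi_i^*$. The difference $W_k-W_k'$ has rank at most $J$. For $k>J$, interlacing and the arithmetic--geometric mean inequality give
\[
\det W_k\le(\Tr W_k)^J\Big(\frac{\Tr W_k'}{k-J}\Big)^{k-J}.
\]
For integers $q\geq1$ we have $\||\xi_i|^2\|_q\le k+q$. Thus
\[
\|\Tr W_k\|_{2pJ}\le k+2pJ,\qquad\|\Tr W_k'\|_{2pk}\le k\Big(\kappa+(1+2p)\sum_{i>J}a_i\Big).
\]
Apply the Cauchy--Schwarz inequality, and let first $k$ and then $J$ tend to infinity. We find $\limsup_k\|\det W_k\|_p^{1/k}\le\kappa$.

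Choose $k_0$ with $\|\det W_{k_0}\|_p<x^{k_0}$. By Step 1, $\|M_{k_0}\|_p<x^{k_0}$ for large $N$. Since $\|M_k\|_p^{1/k}$ is non-increasing, \eqref{eq_geometric} follows for $k\ge k_0$. Step 1 covers $k<k_0$.

\smallskip\noindent\textbf{Step 3: The spectral radius.}
By Proposition \ref{propo_exact}(A), $\max|z_j|^2$ has the law of $\max r_k$. For $x'>x>\kappa$, Proposition \ref{propo_exact}(B) and \eqref{eq_geometric} give
\[
\P\Big(\max_{k>J}r_k>x'\Big)\le K\sum_{k>J}(x/x')^k.
\]
The right side tends to zero as $J\to\infty$. The first $J$ pivots converge by Step 1, and the limit $W_1$ of $r_1$ is at least $\kappa$. This proves (B).

\smallskip\noindent\textbf{Step 4: Convergence of correlation measures.}
Let $\phi\ge0$ be continuous with compact support in $\D_\kappa^m$. Apply \eqref{eq_exact} to $\phi(1/\zeta_1,\dots,1/\zeta_m)$. There is $x'>\kappa$ such that this function vanishes unless $r_j\ge x'$ for all $j\le m$. On that set, the factor $M_m^{-m}\prod r_j^{j-1}=\prod r_j^{j-1-m}$ is bounded.

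The integrand of the term with index $k$ is therefore a continuous function of the angles and of finitely many minors, bounded by $K(x')^{-|k|}\prod_lM_{k_l+m+1-l}$. Take $x\in(\kappa,x')$. By H\"older's inequality and \eqref{eq_geometric}, its $L^2$ norm is at most $K(x/x')^{|k|}$. Using Step 1, we can pass to the limit in each term and in the sum. Thus the correlation measures of the points $1/z_j$ converge vaguely, and their limits depend only on the sequence $(a_i)$.

\smallskip\noindent\textbf{Step 5: Construction of $F$.}
Let $G(u)=\sum_k\kappa^{(k-1)/2}u^kG_k$. For fixed $u\in\D_\kappa$, its entries are independent centered Gaussians of variance $v=|u|^2/(1-\kappa|u|^2)$. The leading minor of order $J$ of $I-DG(u)$ is
\[
F^{(J)}(u)=\sum_{S\subset\{1,\dots,J\}}(-1)^{|S|}\prod_{i\in S}\sqrt{a_i}\ \det\big[G(u)_{ij}\big]_{i,j\in S}.
\]
The terms are orthogonal in $L^2$. The sum of their squared norms over all finite sets $S$ is
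\[
\sum_{k\ge0}k!\,e_k(a_1,a_2,\dots)\,v^k=\int_0^\infty e^{-t}\prod_i(1+tva_i)\,dt.
\]
This is finite, because $\sum a_i<\infty$ makes the product $e^{o(t)}$. So $F^{(J)}(u)$ converges in $L^2$, uniformly for $u$ in compact sets. By Cauchy's formula, the convergence also holds in mean square for the supremum norm on compact sets, and the limit $F$ is analytic.

We have $F(0)=1$. Let $0<t<t'$ with $t'\in\D_\kappa$, and let $\mathcal N$ be the number of zeros of $F$ in $\{|u|\le t\}$. By Jensen's formula, $(t'/t)^{2\mathcal N}$ is at most the mean of $|F|^2$ over the circle $|u|=t'$. Hence $\mathcal N$ has an exponential moment, and the correlation measures of the zeros satisfy the growth condition in the method of moments.

\smallskip\noindent\textbf{Step 6: Identification of the limit.}
By Step 4, it suffices to identify the limiting correlation measures for one sequence of matrices with the given $(a_i)$. Consider the $N\times N$ matrix
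\[
X^{(J)}=U\diag\big(\sqrt{Na_1},\dots,\sqrt{Na_J},\sqrt\kappa,\dots,\sqrt\kappa\big).
\]
Omitting $V$ does not change the law of the eigenvalues. Let $[\,\cdot\,]_J$ denote the leading $J\times J$ block. For $u\in\D_\kappa$,
\begin{equation}\label{eq_ratio}
\frac{\det(I-uX^{(J)})}{\det(I-u\sqrt\kappa\,U)}
=\det\Big(I-\big([D]_J-\sqrt{\kappa/N}\,I\big)\sum_{k\ge1}\kappa^{(k-1)/2}u^k\sqrt N\,[U^k]_J\Big),
\end{equation}
and the denominator has no zeros.

By \cite[Lemma 10]{Krishnapur}, for fixed $J$ the matrices $\sqrt N[U^k]_J$, $k\ge1$, converge in finite-dimensional distributions to independent standard complex Gaussian matrices. The tail of the series is controlled by the bound $N\,\E|(U^k)_{ij}|^2\le2$. For $i\ne j$ this follows from permutation symmetry. For $i=j$ it follows from
\[
\E|(U^k)_{ii}|^2=\frac{\E|\Tr U^k|^2+N}{N(N+1)},\qquad\E|\Tr U^k|^2=\min(k,N).
\]
So \eqref{eq_ratio} converges in distribution to $F^{(J)}$, for the topology of locally uniform convergence.

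If $J=J_N\to\infty$ slowly enough, then \eqref{eq_ratio} converges in distribution to $F$. For this sequence of matrices, $R\to1$ and $\alpha_i\to a_i$. By Hurwitz's theorem, the points $1/z_j$ converge to the zeros of $F$. By Step 4, their counts in compact sets have bounded moments of all orders, so the correlation measures converge to those of the zeros of $F$. The method of moments now proves (A) for every sequence. \qed

\subsection*{Proof of Theorem \ref{theo_edge}}

It is enough to treat subsequences along which $\det(I+uC)$ and $\det(I+uC')$ both converge. The product of their limits is $\Psi$. Since $N\eps\ge n\eps$, Lemma \ref{lemma_LLN} applies to both factors of $M_k$. It gives $\E M_k^p\to\Psi(u)^p$ for all $p$, and hence
\begin{equation}\label{eq_LLN}
M_k\to\Psi(u)\quad\text{in every }L^p,\qquad\text{whenever }k\eps\to u\in(0,L).
\end{equation}

We also need a bound for all $k\le n$. The function $k\eps\mapsto\log\|M_k\|_p$ is concave and converges to $\log\Psi$ on $(0,L)$. Outside any interval, it lies below the secant over that interval. Using two disjoint intervals, we see that it is bounded above on bounded sets. If $L<\infty$, this gives $\|M_k\|_p\le K$. If $L=\infty$ and $x_0>x_*$, then by \eqref{eq_slope} we can choose a secant whose limiting slope is less than $x_0$. Therefore
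\begin{equation}\label{eq_domination}
\|M_k\|_p\le Ke^{x_0k\eps},\qquad0\le k\le n.
\end{equation}

Fix $m$ and put $\tau_j=\eps^{-1}\log r_j$. Apply Lemma \ref{lemma_first} to both factors, and let $\GG$ be the intersection of the two events. There are independent copies $\eta_N^{(1)},\dots,\eta_N^{(m)}$ of $\eta_N$ such that
\begin{equation}\label{eq_coupling}
|\tau_j-\eta_N^{(j)}|\le2\eps^{1/3}\quad\text{on }\GG,\qquad j\le m.
\end{equation}
In particular, the law of $\tau=(\tau_1,\dots,\tau_m)$ converges to $\nu^{\otimes m}$.

Let $\phi\ge0$ be continuous with compact support in $\Omega^m$. Substitute $\vartheta_j=\eps y_j/2$ in \eqref{eq_exact}. The integral of $\phi$ against the correlation measure of the points $w_j$ becomes
\[
\frac{\eps^m}{(4\pi)^m}\sum_k\int_{\R^m}
\E\bigg[\phi(\tau+iy)\,\Big|\det\big[e^{-k_l\eps(\tau_j+iy_j)/2}\big]\Big|^2\prod_jr_j^{\,j-1-m}\prod_lM_{k_l+m+1-l}\bigg]dy.
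\]
On the support of $\phi$, the product of powers of the $r_j$ tends to $1$ uniformly. Regard $\eps^m\sum_k$ as an integral over $(u_1,\dots,u_m)$, with $k_l=\lfloor u_l/\eps\rfloor$. For fixed $y$ and $0<u_1<\dots<u_m<L$, the expectation converges by \eqref{eq_LLN} to
\[
\int\phi(x+iy)\,\Big|\det\big[e^{-u_l(x_j+iy_j)/2}\big]\Big|^2\prod_l\Psi(u_l)\ \nu^{\otimes m}(dx).
\]

The variable $y$ ranges over a bounded set. If $L<\infty$, so does $u$, and the expectation is bounded. If $L=\infty$, choose $x_*<x_0<x_0'$ such that all real parts exceed $x_0'$ on the support of $\phi$. By H\"older's inequality and \eqref{eq_domination}, the expectation is at most $K\exp(-(x_0'-x_0)\sum u_l)$. In both cases dominated convergence applies. Andr\'eief's identity gives
\[
\frac1{(4\pi)^m}\int_{0<u_1<\dots<u_m<L}\Big|\det\big[e^{-u_lw_j/2}\big]\Big|^2\prod_l\Psi(u_l)\,du=\det\big[\mathcal K(w_j,w_l)\big]_{j,l\le m}.
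\]
Thus the correlation measures converge as claimed. The kernel is continuous and positive semidefinite on $\Omega$. By Hadamard's inequality, the last determinant is at most $K_B^m$ on $B^m$ for compact $B$, so the method of moments applies. \qed

\begin{proof}[Proof of Corollary \ref{coro_Ginibre}]
If $n\eps\to\infty$ and $\alpha_1/\eps\to0$, then $\max|c_i|\to0$ and $\sum c_i^2=1$ by \eqref{eq_c_bounds}. Hence $\Psi_N(u)\to e^{-u^2/2}$, and Theorem \ref{theo_edge} applies.

Conversely, assume convergence to the Ginibre edge process, and let $(\Psi,L)$ be a subsequential limit. The two processes agree on $\Omega$. The density of $\rho_2$ with respect to $\rho_1\otimes\rho_1$ is the continuous function
\[
1-\frac{|\mathcal K(w,w')|^2}{\mathcal K(w,w)\mathcal K(w',w')},
\]
so this function is the same for both kernels on $\Omega^2$. Its values at real $w,w'$ determine the second derivative of $\log\mathcal K(x,x)$. Therefore the two functions $\mathcal K(x,x)$ differ by a factor $e^{t_0+t_1x}$.

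By uniqueness of Laplace transforms, $\Psi\mathbf 1_{[0,L)}$ is a multiple of a translate of $e^{-u^2/2}\mathbf 1_{[0,\infty)}$. This forces $L=\infty$ and $\Psi(u)=e^{-u^2/2}$. Since $\Psi$ has no zeros, $\max|c_i|\to0$, and $\alpha_1/\eps=c_1+1/(N\eps)\to0$.
\end{proof}

\subsection*{Proof of Theorem \ref{theo_Gumbel}}

We abbreviate $x=x_N$, $\lambda=\lambda_N$ and $\delta=\eps x=\P(\eta_N>x)$. Recall that $\sum c_i=0$ and $\sum c_i^2=1$.

\begin{lemma}[The upper tail of $\eta_N$]\label{lemma_tail}
We have $x\to\infty$, $\delta\to0$ and $1/2\le\lambda\le4\eps^{-1/8}$. If $t_N\to t\in\R$, then
\[
\P(\eta_N>x+t_N/\lambda)=\delta\,(e^{-t}+o(1)).
\]
\end{lemma}

\begin{proof}
Every subsequential limit of $\eta_N$ is unbounded above, and $\eps\to0$. So the definition of $x$ forces $x\to\infty$. Chebyshev's inequality gives $\delta\le x^{-2}$. For $0\le\theta<1/\max c_i$, put
\[
\bar x(\theta)=\sum_i\frac{c_i}{1-\theta c_i}=\sum_i\frac{\theta c_i^2}{1-\theta c_i},\qquad
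v(\theta)^2=\sum_i\frac{c_i^2}{(1-\theta c_i)^2},\qquad
\mathcal I(\theta)=\theta\bar x(\theta)+\log\Psi_N(-\theta).
\]
Then $\bar x(\lambda)=x$, $\mathcal I(0)=0$ and $\mathcal I'(\theta)=\theta v(\theta)^2$. Since $\bar x(\theta)\le1$ for $\theta\le1/2$, we have $\lambda\ge1/2$. By the Cauchy--Schwarz inequality, $\lambda v(\lambda)\ge x\to\infty$.

Chernoff's bound gives $\eps\le\delta\le e^{-\mathcal I(\lambda)}$. The function $\theta^2v(\theta)^2$ is increasing. If $\lambda>4$, then by \eqref{eq_c_bounds}, for $4\le\theta\le\lambda$,
\[
\theta^2v(\theta)^2\ge16\,v(4)^2\ge16\big(1+4/(N\eps)\big)^{-2}\ge8.
\]
Hence $\mathcal I(\lambda)\ge8\log(\lambda/4)$, which gives the upper bound on $\lambda$.

Tilting the law of $\eta_N$ by $e^{\lambda\eta_N}$ gives the law of $\sum_ic_i\omega_i/(1-\lambda c_i)$. It has mean $x$ and variance $v^2=v(\lambda)^2$. As a convolution of log-concave laws, it is log-concave. Let $q_N$ be its density after normalization to mean zero and variance one. Every log-concave density with this normalization satisfies
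\[
q_N\le1,\qquad q_N(0)\ge1/8,\qquad|\log q_N(y)-\log q_N(0)|\le K|y|\quad\text{for }|y|\le1/9,
\]
with an absolute constant $K$; see \cite[Section 5]{LV}. Undoing the tilt, we get
\begin{equation}\label{eq_tilt}
\P(\eta_N>x+t_N/\lambda)=\frac{e^{-\mathcal I(\lambda)}}{\lambda v}\int_{t_N}^\infty e^{-y}q_N\Big(\frac y{\lambda v}\Big)dy
=\frac{e^{-\mathcal I(\lambda)}q_N(0)}{\lambda v}\,(e^{-t}+o(1)).
\end{equation}
Dividing by the same formula for $t_N=0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo_Gumbel}]
Fix real numbers $t_1,\dots,t_m$ and arcs $J_1,\dots,J_m$. We show that the $m$-th correlation measure of the set $\prod_j\big((t_j,\infty]\times J_j\big)$ tends to $\prod_je^{-t_j}|J_j|/2\pi$. By inclusion--exclusion, the joint factorial moments of the counts in disjoint rectangles then converge to those of independent Poisson variables. This implies the first assertion.

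Let $\tau_j$ and $\GG$ be as in \eqref{eq_coupling}, and let $\EE$ be the event that $\tau_j>x+t_j/\lambda$ for all $j\le m$. In \eqref{eq_exact}, the factor $\phi(\zeta)$ is now the indicator of $\EE\cap\{\vartheta_j\in J_j\text{ for all }j\}$. On $\EE$ we have $\log r_j\ge\delta/2$, so
\begin{equation}\label{eq_det_decay}
\big|\det[\zeta_j^{-k_l}]\big|^2\le m!^2\,e^{-\delta|k|/2},\qquad\prod_jr_j^{\,j-1-m}\le1.
\end{equation}
Note that $\delta/\eps\to\infty$ and $n\delta\to\infty$.

\smallskip\noindent\textbf{Step 1: The exceptional event.}
By \eqref{eq_det_decay}, H\"older's inequality and Lemma \ref{lemma_concave}, the contribution of $\GG^c$ to \eqref{eq_exact} is at most
\[
K\,\P(\GG^c)^{1/2}\sum_ke^{-\delta|k|/2+K\eps|k|}\le K\,\P(\GG^c)^{1/2}\delta^{-m}\to0.
\]

\smallskip\noindent\textbf{Step 2: Conditioning on the first columns.}
On $\GG$, let $h(k)$ be the conditional expectation of $\prod_l(M_{k_l+m+1-l}/M_m)$, given the Gaussian vectors of both factors. By Lemma \ref{lemma_first}(B), we can apply Lemma \ref{lemma_concave} conditionally. It shows that $h(k)\le e^{K\eps|k|}$, and that $h(k)\to1$ uniformly on $\GG$ as $\eps|k|\to0$. Also, $\prod r_j^{j-1}=1+o(1)$ on $\GG$. So the contribution of $\GG$ is
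\begin{equation}\label{eq_good}
(1+o(1))\,\delta^{-m}\,\E\Big[\mathbf 1_{\GG\cap\EE}\prod_j\mathbf 1_{J_j}(\vartheta_j)\ \Sigma\Big],
\qquad\Sigma=\delta^m\sum_k\big|\det[\zeta_j^{-k_l}]\big|^2h(k).
\end{equation}

By \eqref{eq_det_decay}, $\Sigma\le K$ on $\GG\cap\EE$. Moreover, the terms with $|k|>t/\delta$ contribute an amount that is uniformly small for large $t$. For $|k|\le t/\delta$ with $t$ fixed, we have $\eps|k|\to0$, and the restriction $k_m<n$ holds automatically. Up to a uniform error $o(1)$, we may therefore replace $h(k)$ by $1$ and drop this restriction. The Cauchy--Binet formula then gives
\begin{equation}\label{eq_Szego}
\Sigma=\det\Big[\frac{\delta}{1-(\zeta_j\overline{\zeta_l})^{-1}}\Big]_{j,l\le m}+o(1)\qquad\text{on }\GG\cap\EE.
\end{equation}

\smallskip\noindent\textbf{Step 3: The limit.}
By Lemma \ref{lemma_tail}, $\lambda\eps^{1/3}\to0$. Hence \eqref{eq_coupling}, the same lemma and the independence of the $\eta_N^{(j)}$ give
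\[
\P(\GG\cap\EE)=\delta^m\Big(\prod_je^{-t_j}+o(1)\Big).
\]
Since $\lambda\sqrt x\to\infty$, the part of $\GG\cap\EE$ on which some $\eta_N^{(j)}$ exceeds $x+\sqrt x$ has probability $o(\delta^m)$. On the rest of $\GG\cap\EE$ we have $\log r_j=\delta(1+o(1))$ uniformly. There, for fixed distinct angles, the matrix in \eqref{eq_Szego} tends uniformly to the identity. The angles are independent of all other variables, and $\Sigma$ is bounded. So \eqref{eq_good} tends to $\prod_je^{-t_j}|J_j|/2\pi$, as required.

\smallskip\noindent\textbf{Step 4: The explicit constants.}
Put $c_*=\max|c_i|$. By \eqref{eq_c_bounds}, the additional hypothesis gives $c_*\log^{3/2}(1/\eps)\to0$. For $\theta\le3\sqrt{\log(1/\eps)}$ we then have
\[
\bar x(\theta)=\theta+O(c_*\theta^2),\qquad v(\theta)=1+o(1),\qquad\mathcal I(\theta)=\theta^2/2+o(1).
\]
Since $\mathcal I$ is increasing and $\mathcal I(\lambda)\le\log(1/\eps)$, the number $\lambda$ lies in this range. Thus $\lambda\sim x$ and $\mathcal I(\lambda)=x^2/2+o(1)$.

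By Lyapunov's theorem, the law with density $q_N$ tends to the standard normal law. The $q_N$ are equicontinuous at zero, so $q_N(0)\to(2\pi)^{-1/2}$. Now \eqref{eq_tilt} with $t_N=0$ reads
\[
\eps x=(1+o(1))\,\frac{e^{-x^2/2}}{x\sqrt{2\pi}}.
\]
It follows that $x^2=\Lambda+o(1)$. Hence $\lambda\sim\sqrt\Lambda$ and $\lambda(x-\sqrt\Lambda)\to0$. Since $\eps\Lambda^{3/2}\to0$, expanding the logarithm yields \eqref{eq_Rider}.
\end{proof}

\subsection*{Proof of Corollary \ref{coro_iid}}

The following lemma shows that the weights $\alpha_i$ of a sum are obtained by pooling the singular values of the summands.

\begin{lemma}[Singular values of a sum]\label{lemma_sums}
Let $X_1,\dots,X_s$ be independent bi-unitarily invariant $N\times N$ matrices with deterministic singular values and $\sum_q\|X_q\|_{\rm HS}^2=1$. Let $S=\sum_qX_q$. Let $\pi$ be the decreasing list of squared singular values of $S$, and let $\pi'$ be the decreasing list of squared singular values of all the $X_q$ together, both padded with zeros. Then
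\[
\E\|\pi-\pi'\|_{\ell^2}^2\le4/N,\qquad\E\big(\|S\|_{\rm HS}^2-1\big)^2\le1/N^2.
\]
\end{lemma}

\begin{proof}
Put $\chi_q=\|X_q\|_{\rm HS}^2$. For $q\ne q'$, averaging over the unitary factors gives
\[
\E\|X_q^*X_{q'}\|_{\rm HS}^2=\E\|X_qX_{q'}^*\|_{\rm HS}^2=\frac{\chi_q\chi_{q'}}N,\qquad
\E|\Tr X_q^*X_{q'}|^2=\frac{\chi_q\chi_{q'}}{N^2}.
\]
Multiplying the summands by independent phases shows that the matrices $X_q^*X_{q'}$, $q\ne q'$, are orthogonal in mean square, and so are their traces. This proves the second bound. It also shows that $\E\|S^*S-\sum X_q^*X_q\|_{\rm HS}^2\le1/N$.

The matrix $\sum X_q^*X_q$ has the same nonzero eigenvalues as the block matrix $[X_qX_{q'}^*]_{q,q'}$. The off-diagonal blocks have total mean square Hilbert--Schmidt norm at most $1/N$, and the diagonal blocks have the eigenvalues $\pi'$. Two applications of the Hoffman--Wielandt inequality give the first bound.
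\end{proof}

\begin{proof}[Proof of Corollary \ref{coro_iid}]
We use the classical limit theorem for order statistics \cite{LWZ}. Under \eqref{eq_tail}, the variables $N^{-(1+\beta)}\sigma_i^2$ converge jointly in distribution to $\Gamma_i^{-(1+\beta)}$. If $p(1+\beta)>1$, the sum of their $p$-th powers converges jointly with them to $\sum\Gamma_i^{-p(1+\beta)}$. By Skorokhod's representation, we may assume that the convergence is almost sure, and apply our theorems conditionally on the singular values.

(A) Put $\Theta=\sum\Gamma_i^{-(1+\beta)}$. Then $a_i=\Gamma_i^{-(1+\beta)}/\Theta$, $\kappa=0$ and $R^2\sim nN^{\beta-1}\Theta$. Since $F(\sqrt\Theta\,u)=F_\beta(u)$, Theorem \ref{theo_heavy} gives the first claim. A sum of $s$ copies is again bi-unitarily invariant. By Lemma \ref{lemma_sums}, its weights and its Hilbert--Schmidt norm behave like those of a sample of size $sN$. So the limiting weights have the same law, and $R^2$ gains the factor $s^{1+\beta}$.

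(B) By the law of large numbers, $\alpha_i\sim N^\beta\Gamma_i^{-(1+\beta)}/\E\sigma^2$ and $\sum\alpha_i^2\sim N^{2\beta}Q/(\E\sigma^2)^2$. The last quantity is much larger than $1/N$. Hence $\eps^2\ge1/n$ and $n\eps\to\infty$. If $\varrho=\infty$, then $\alpha_1/\eps\to0$, and Corollary \ref{coro_Ginibre} applies.

If $\varrho<\infty$, then $\eps^2\sim N^{2\beta}(Q+\varrho)/(\E\sigma^2)^2$, so $c_i\to b_i$ for every fixed $i$. The negative $c_i$ and all the $c_{N+i}$ are $O(1/(n\eps))$. Thus $\Psi_N\to\Psi$ with the stated parameters. Since $\sum b_i=\infty$, Theorem \ref{theo_edge} applies with $\Omega=\C$.

(C) Realize the samples as initial segments of one sequence. Almost surely, $N\sum(\alpha_i-1/N)^2$ tends to $\operatorname{Var}(\sigma^2)/(\E\sigma^2)^2>0$, and $\alpha_1=o(N^{-1/2})$. Since
\[
\eps^2\ge\sum_i\Big(\alpha_i-\frac1N\Big)^2+\frac1n-\frac1N,
\]
the product $n\eps^2$ is bounded away from zero. Both conditions of Corollary \ref{coro_Ginibre} follow.
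\end{proof}

\subsection*{Examples}

\subsubsection*{Example: Nearly unitary matrices}
Let all $\sigma_i=1$. For $n=N$ we have $\Psi=1$, $L=1$ and $\nu=\delta_0$, so \eqref{eq_kernel} defines the sine process. If $N-n=d\ge1$ is fixed, then $L=\sqrt d$ and $\Psi(u)=(1-u/\sqrt d)^de^{u\sqrt d}$. This is the weakly non-unitary limit of \.Zyczkowski and Sommers \cite{ZS}. Finitely many unequal negative $b_i$ give the limits for random contractions described in \cite{FS}.

\subsubsection*{Example: One large singular value}
Let $n=N$. Suppose that $\sigma_2^2,\dots,\sigma_N^2$ are uniformly bounded, with empirical mean tending to $1$ and empirical variance tending to $v^2>0$. Let $\sigma_1^2\sim t\sqrt N$ with $t>0$. Then $\eps^2\sim(v^2+t^2)/N$, $L=\infty$, and
\[
\Psi(u)=(1+bu)\,e^{-bu-(1-b^2)u^2/2},\qquad b=\frac{t}{\sqrt{v^2+t^2}}.
\]
Thus a single singular value of order $N^{1/4}$ changes the statistics of the edge. By Theorem \ref{theo_heavy}, it must reach order $N^{1/2}$ to produce eigenvalues at a fixed distance outside the ring.

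\appendix

\section{Proof of Proposition \ref{propo_exact}}

Assume first that $T$ has a bi-unitarily invariant density $\psi$; boundedness is not needed in this case. For $r\in(0,\infty)^n$ put
\[
h(r)=\int\psi\big(\diag(\sqrt{r_1},\dots,\sqrt{r_n})+B\big)\,dB,
\]
where $B$ runs over the strictly upper triangular matrices. Multiplication by a diagonal unitary preserves $\psi$ and $dB$. Hence $\int\psi(\diag(z)+B)\,dB=h(|z_1|^2,\dots,|z_n|^2)$.

We use two standard Jacobians. By the $QR$ decomposition, the pivots have the density
\begin{equation}\label{eq_QR}
K_1\,h(r)\prod_{j=1}^nr_j^{\,n-j}.
\end{equation}
By the Schur decomposition \cite[Section 6.3]{HKPV}, the eigenvalues, listed in uniformly random order, have the density
\begin{equation}\label{eq_Schur}
K_2\,h(|z_1|^2,\dots,|z_n|^2)\prod_{j<l}|z_j-z_l|^2.
\end{equation}
The latter density is symmetric, so $h$ is symmetric almost everywhere.

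(A) Write $r_j=|z_j|^2$. The average of $\prod_{j<l}|z_j-z_l|^2$ over all arguments is $\sum_\pi\prod_jr_{\pi(j)}^{n-j}$, where $\pi$ runs over permutations. Thus the law of the squared moduli is the symmetrization of \eqref{eq_QR}.

(B) In \eqref{eq_QR}, relabel the variables so that the $k$-th one comes first and the others keep their order. By the symmetry of $h$,
\[
\P(r_k>x)=\E\big[\mathbf 1_{r_1>x}\,r_1^{-(k-1)}r_2\cdots r_k\big]=\E\big[\mathbf 1_{r_1>x}\,r_1^{-k}M_k\big]\le x^{-k}\E M_k.
\]

(C) The left side of \eqref{eq_exact} is $n!/(n-m)!$ times the integral of $\phi(z_1,\dots,z_m)$ against \eqref{eq_Schur}. Write
\[
\prod_{j<l}|z_j-z_l|^2=\prod_{j=1}^nr_j^{\,n-1}\ \Big|\det\big[z_j^{-k}\big]_{1\le j\le n,\ 0\le k<n}\Big|^2.
\]
Expand the determinant along the first $m$ rows, and average over the arguments of $z_{m+1},\dots,z_n$. By orthogonality, its squared modulus becomes
\[
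\sum_{0\le k_1<\dots<k_m<n}\Big|\det\big[z_j^{-k_l}\big]_{j,l\le m}\Big|^2\ \sum_\pi\prod_{j>m}r_j^{-\pi(j)}.
\]
Here $\pi$ runs over the bijections from $\{m+1,\dots,n\}$ to $\{0,\dots,n-1\}\setminus\{k_1,\dots,k_m\}$. Since $h$ is symmetric, all $(n-m)!$ bijections give the same integral, and we keep only the increasing one. Comparing with \eqref{eq_QR}, we get
\[
\int\phi\,d\rho_m=K_3\sum_k\E\bigg[\phi(\zeta)\,\Big|\det\big[\zeta_j^{-k_l}\big]\Big|^2\prod_{j\le m}r_j^{\,j-1}\prod_{j>m}r_j^{\,j-1-\pi(j)}\bigg],
\]
where $K_3$ does not depend on $m$. The case $m=0$ shows that $K_3=1$.

For the increasing bijection, $\pi(j)=j-m-1+\#\{l:k_l<\pi(j)\}$. So $j-1-\pi(j)=\#\{l:k_l>\pi(j)\}$. Exactly $k_l-l+1$ values of $\pi$ are smaller than $k_l$, and hence $k_l>\pi(j)$ if and only if $j\le k_l+m+1-l$. Therefore
\[
\prod_{j>m}r_j^{\,j-1-\pi(j)}=\prod_{l=1}^m\frac{M_{k_l+m+1-l}}{M_m},
\]
which proves \eqref{eq_exact}.

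For a general bounded $T$, apply these results to $T+tG$, where $G$ is an independent Ginibre matrix, and let $t\to0$. The eigenvalues and the pivots converge almost surely, and the minors converge in every $L^p$. This gives (A), and (B) follows by Fatou's lemma.

For (C), let $\phi$ be continuous with compact support in $(\C\setminus\{0\})^m$. Where $\phi(\zeta)\ne0$, the minors $M_1,\dots,M_m$ are bounded away from zero. So each integrand in \eqref{eq_exact} is a continuous function of the matrix, of polynomial growth, and both sides converge. They define the same Radon measure, and thus the identity extends to all Borel functions $\phi\ge0$. \qed

\end{document}
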